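\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bd}{\mathbf{d}}

\title{Multi-access Coded Caching: Smaller Caches at Rate $N-1$ and the Exact Trade-off for $M\le 1/K$ and $N\le K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-access coded caching with $N$ files and $K\ge N\ge2$ users, each reading $L<K$ consecutive caches on a cycle. Chen, Liu and Kang achieved rate $N-1$ with cache size $\frac{K-1}{KL}$ when $L$ divides $K-1$. We give schemes without a divisibility condition that need strictly less memory for every $N$ and $L$ once $K$ is large. For $K$ above an explicit threshold, our cache size is within a factor $\frac{25}{24}(1+\frac1{N-1})(1+\frac{L-1}{K})$ of the minimum over all schemes, linear or not. The constant $\frac{25}{24}$ can be dropped when $L\le N+1$, among other cases. We also determine the optimal rate for all $M\le 1/K$. It is $N-\sigma M$, where $\sigma$ is the least value of finitely many explicit linear programs.
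\end{abstract}

\section{Introduction}
Coded caching \cite{MN} uses storage filled in advance to shorten the broadcast that serves a set of file requests. In the multi-access model of \cite{HKD}, there are $N$ files, and $K$ caches of size $M$ lie on a cycle. Each of $K$ users reads $L$ consecutive caches. Much of the work on this model concerns uncoded placement \cite{RK,CWLZC}. Recently, \cite{WWCC} found the optimal delivery for the commonly used $L$-separated placement when $N\ge K$.

For $N\le K$ and small caches, coding across files is useful. For $L=1$ this was shown in \cite{CFL,TC}. For general $L$, reference \cite{NRcoded} achieved the rate $N-KM$ for $M\le (N-K+L)/K$. This meets the cut-set bound $R\ge N-\min\{K,N+L-1\}M$ of \cite{NRlower}, but it gives a positive cache size only if $K\le N+L-1$. Chen, Liu and Kang \cite{CLK} allowed larger $K$. They showed that $(\frac{K-1}{KL},N-1)$ is achievable when $L$ divides $K-1$, and optimal when $L=K-1$. An encoder built for secure caching in \cite{FLLK} can be inserted into their scheme. As we note below, this gives cache size $\frac{K-N+1}{KL}$ whenever $K\ge N+L-1$. Both sizes tend to $1/L$ as $K$ grows, whatever the number of files.

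In this paper we go below $1/L$ for every $N\ge2$ and $L$, and we prove a converse that nearly matches when $N$ and $K$ are large enough. For instance, if $L=N+1$ and $K\to\infty$, our cache size tends to $\frac1{2(N-1)}$, compared with $\frac1{N+1}$ in \cite{CLK} and a lower bound of $\frac1{2N}$. The main argument has two steps. We first solve the easier problem in which the caches are filled \emph{after} the demands are known. We then show that one fixed placement can imitate all of these demand-dependent placements, at the price of a fraction $1/N$ of each cache. The first step also yields the exact trade-off for $M\le1/K$.

Several tools come from earlier work. Describing the ranks of cyclic intervals by arcs is familiar from positroids \cite{KLS}. For $L=2$, the demand-dependent problem is storage over a cycle in the sense of Li and Sun \cite{LS}, who study the symbol rate $4/3$ that appears below for two files. The imitation step uses the monomial alignment of Cadambe and Jafar \cite{CJ}, in a way related to its use for compound channels \cite{GJW}. One further scheme uses the interference elimination idea of \cite{TC}.

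\emph{Notations}: We write $[n]=\{1,\dots,n\}$. For index sets, $[a,b]=\{a,\dots,b\}$, which is empty if $b<a$. The symbol $\langle k\rangle_n$ is the element of $[n]$ congruent to $k$ modulo $n$. For $T\subseteq[N]$ and a vector $r$, we put $r(T)=\sum_{n\in T}r_n$.

\section{System Model}
Throughout, $2\le N\le K$, $1\le L<K$ and $w=L-1$. The files $W_1,\dots,W_N$ are independent and uniform on a common finite alphabet, and sizes are measured in files. Cache $c\in[K]$ holds a function $Z_c$ of the files, of size at most $M$. The demand $\bd=(d(1),\dots,d(K))\in[N]^K$ is then revealed, and the server broadcasts a function $X_\bd$ of the files, of size at most $R$. User $k$ must recover $W_{d(k)}$ from $X_\bd$ and the caches in its \emph{window} $[k,k+w]$. We extend $Z_c$ and $d(k)$ to all integer indices with period $K$.

A pair $(M,R)$ is achievable if, for each $\varepsilon>0$, some scheme has cache size at most $M+\varepsilon$, rate at most $R+\varepsilon$, and error probability at most $\varepsilon$ for all users and demands. Let $R^*(M)$ be the least achievable rate, and let
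\[
M^*=\min\{M: (M,N-1)\text{ is achievable}\}.
\]
A demand is \emph{full} if every file is requested. Any other demand is served at rate at most $N-1$ by sending the requested files. All rates below are at least $N-1$, so we consider only full demands.

\section{Main Results and Discussions}
The results involve a constant $\alpha$ that depends only on $N$ and $L$. Write
\[
w=(q-1)N+s,\qquad 0\le s<N,
\]
so that $q=\lceil L/N\rceil$. If $s=0$, put $\alpha=q$. If $s>0$, let $N_0=N$ and $N_{i+1}=qN_i-w$, so that $N_i-N_{i+1}=sq^i$. Let $j\ge1$ be the last index with $N_j>0$, and put
\begin{equation}\label{alpha}
P=\Big(1+\frac1q\Big)^{j}(w+N_j),\qquad \alpha=\frac{qP}{P-s}.
\end{equation}
We will see that $q\le\alpha\le q+1$. Finally, let $\alpha_K=\max\{1,\frac{K\alpha}{K+L-1}\}$.

\begin{Theo}\label{main}
Let $2\le N\le K$ and $1\le L<K$. The pair $(M,N-1)$ is achievable for each of the cache sizes
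\[
M_1=\frac{\max\{K-N+1,L\}}{KL},\qquad
M_2=\frac1{(N-1)\alpha_K},\qquad
M_3=\frac{\mu}{K}\Big\lceil\frac KL\Big\rceil+\frac{1-\mu}{K}\Big\lceil\frac K{L+\ell}\Big\rceil ,
\]
where $\ell\in[N-1]$ is arbitrary and $\mu=\frac{N+\ell(N-1)}{N^2}<1$.
\end{Theo}

The size $M_1$ follows quickly from \cite{CLK} and \cite{FLLK}, and we regard it as the baseline. It is at most $\frac{K-1}{KL}$, with strict inequality if $N\ge3$ and $L<K-1$. As $K\to\infty$, we have $M_1\to\frac1L$ while $M_3\to\frac\mu L+\frac{1-\mu}{L+\ell}<\frac1L$. Thus $M_3$ beats the baseline for every $N$ and $L$ once $K$ is large. The main contribution is $M_2$, and to assess it we need a converse.

For an integer interval $I$, let $D(I)=\{d(k):[k,k+w]\subseteq I\}$. A \emph{$\bd$-profile} consists of numbers $r_1,\dots,r_N\ge0$, with sum $h$, and a real function $\rho$ on integer intervals, invariant under translation by $K$, such that:
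\begin{itemize}
\item[(P1)] $\rho(\emptyset)=0$, $\rho(\{c\})\le1$ for all $c$, and $\rho(I)=h$ whenever $|I|\ge K$.
\item[(P2)] $\rho[a,b-1]+\rho[a+1,b]\ge\rho[a,b]+\rho[a+1,b-1]$ whenever $a<b$.
\item[(P3)] Let $p\ge1$, and let $I_i=[a_i,b_i]$, $i\in[p]$, be intervals of size less than $K$ with $a_1<\dots<a_p$, $b_1<\dots<b_p$ and $a_p\le b_1+1$. Then, for every nonempty $T\subseteq\bigcap_iD(I_i)$,
\begin{equation}\label{stair}
\sum_{i=1}^p\rho(I_i)-\sum_{i=1}^{p-1}\rho[a_i,b_{i+1}]\ge r(T).
\end{equation}
\end{itemize}
Maximizing $h$ over $\bd$-profiles is a finite linear program with integer coefficients. Let $\sigma_\bd$ be its value, and let $\sigma$ be the minimum of $\sigma_\bd$ over full demands. Define also
\[
(\bar\alpha,K_0)=
\begin{cases}
(\alpha,\ NP),&\text{if } q=1\text{ and }s>0,\\[2pt]
\Big(\dfrac{q(q+1)N}{(q+1)N-s},\ (q+2)N\Big),&\text{otherwise.}
\end{cases}
\]

\begin{Theo}\label{exact}
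Let $2\le N\le K$ and $1\le L<K$.
\begin{itemize}
\item[(a)] $R^*(M)\ge N-\sigma M$ for all $M\ge0$, with equality for $M\le1/K$.
\item[(b)] $N\alpha_K\le\sigma\le\min\{K,N+L-1\}$. If $K\ge K_0$, then also $\sigma\le N\bar\alpha$.
\item[(c)] $\bar\alpha\le\frac{25}{24}\alpha$. If $L\le N$, or $s=0$, or $(q+1)s\ge N$, then $\bar\alpha=\alpha$, and hence $\sigma\to N\alpha$ as $K\to\infty$.
\end{itemize}
\end{Theo}

The equality cases in (c) include all $L\le N+1$, all $L>N(N-2)$, and all $N\le3$.

\begin{Cor}\label{gap}
Let $\gamma=\min\{M_1,M_2\}/M^*$. Then $1\le\gamma\le\min\{2,1+\frac{N-1}L\}$. If $K\ge K_0$, then also
\[
\gamma\le\frac{\bar\alpha}{\alpha}\Big(1+\frac1{N-1}\Big)\Big(1+\frac{L-1}K\Big).
\]
Along any sequence of systems with $K\ge K_0$, $K/L\to\infty$ and $N+L\to\infty$, we have $\limsup\gamma\le\frac{25}{24}$. If moreover $\bar\alpha=\alpha$ along the sequence, then $\gamma\to1$.
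\end{Cor}

\emph{Proof}: Theorem \ref{exact}(a) gives $M^*\ge1/\sigma$. The first bound follows from $M_1\le1/L$, $M_2\le1/(N-1)$ and $\sigma\le N+L-1$. The second follows from $\sigma\le N\bar\alpha$. For the limits, use Theorem \ref{exact}(c) and the fact that $\min\{\frac{N-1}L,\frac1{N-1}\}\to0$ as $N+L\to\infty$. \hfill$\square$

\begin{Rem}
We do not determine $M^*$ exactly in general. For $N=2$ and small $K$, Theorem \ref{main} only removes the divisibility condition of \cite{CLK}. For $2\le L\le N$, the threshold $K_0$ is exponential in $N/(L-1)$. The scheme for $M_2$ has zero error, but its rate reaches $N-1$ only in the limit of long files.
\end{Rem}

\section{Proof of Theorem \ref{main}}
The first three subsections establish $M_2$. The last two establish $M_1$ and $M_3$.

\subsection{Filling the caches when the demand is known}
A \emph{$\bd$-code} over a finite field $\F$, with cache length $m$ and message lengths $m_1,\dots,m_N$, consists of linear maps
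\[
G_c:\ \F^{m_1}\oplus\dots\oplus\F^{m_N}\to\F^m,\qquad G_{c+K}=G_c .
\]
We require that, for all $k$ and $v=(v_1,\dots,v_N)$, the values $G_kv,\dots,G_{k+w}v$ determine $v_{d(k)}$. There is no broadcast.

\begin{Lem}\label{code}
Every $\bd$-profile satisfies $\rho(I)\le|I|$. If $m$ is a positive integer such that $m\rho$ and $mr$ are integer valued, then over every sufficiently large finite field there is a $\bd$-code with cache length $m$ and message lengths $mr_n$.
\end{Lem}

\emph{Proof}: For $a<b$, give the \emph{arc} $(a,b)$ the weight
\[
x(a,b)=\rho[a,b-1]+\rho[a+1,b]-\rho[a,b]-\rho[a+1,b-1]\ge0 .
\]
By (P1), the weight is zero if $b-a>K$. Say that $(a,b)$ \emph{passes over} $[c,c']$ if $a<c$ and $b>c'$. Telescoping first in $b$ and then in $a$ gives
\begin{equation}\label{over}
\sum_{a<c,\ b>c'}x(a,b)=h-\rho[c,c'],\qquad c'\ge c-1 .
\end{equation}
Let $\mathcal B_c$ be the set of arcs with $a<c\le b$. By (\ref{over}), it has weight $h$, and the arcs ending at $c$ have weight $\rho(\{c\})\le1$. Also by (\ref{over}), $\rho[c,c']$ is the weight of the arcs of $\mathcal B_c$ that end in $[c,c']$. Hence $\rho(I)\le|I|$.

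Now replace each arc by $m\,x(a,b)$ parallel arcs, periodically, so that $|\mathcal B_c|=mh$. To each arc $e=(a,b)$ we attach a vector $u_e\in\bigoplus_n\F^{mr_n}$ whose $n$-th component is zero for every $n\in D([a+1,b-1])$. Translates by multiples of $K$ receive the same vector. All other entries are free. We claim that they can be chosen so that $\{u_e:e\in\mathcal B_c\}$ is a basis for every $c$.

Arcs have length at most $K$, so no two arcs of $\mathcal B_c$ are translates. The free entries of the corresponding square matrix are therefore distinct indeterminates. Its determinant is a nonzero polynomial if Hall's matching condition holds. Let $\mathcal A\subseteq\mathcal B_c$ be nonempty, and let $T$ be the intersection of the sets $D([a+1,b-1])$ over $(a,b)\in\mathcal A$. Hall's condition asks that $|\mathcal A|\le m(h-r(T))$. This is clear if $T=\emptyset$.

Otherwise, list the distinct inclusion-minimal intervals among these $[a+1,b-1]$ from left to right as $I_i=[a_i,b_i]$, $i\in[p]$. They have size less than $K$, and $a_p\le c\le b_1+1$, so (P3) applies. Every arc of $\mathcal A$ passes over some $I_i$. For any arc, the indices $i$ for which it passes over $I_i$ are consecutive. Hence, by (\ref{over}) and (\ref{stair}),
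\[
\frac{|\mathcal A|}{m}\le\sum_{i=1}^p\big(h-\rho(I_i)\big)-\sum_{i=1}^{p-1}\big(h-\rho[a_i,b_{i+1}]\big)\le h-r(T).
\]
So all $K$ determinants are nonzero polynomials, and over a large field they can be made nonzero simultaneously. This proves the claim.

Define $G_cv$ by expanding $v$ in the basis indexed by $\mathcal B_c$ and keeping the coefficients of the arcs that end at $c$. There are at most $m$ of them. Suppose that $G_kv=\dots=G_{k+w}v=0$. Since $G_kv=0$, the expansion of $v$ in $\mathcal B_k$ uses only arcs that pass over $\{k\}$. These arcs belong to $\mathcal B_{k+1}$, so this is also the expansion in $\mathcal B_{k+1}$. Repeating the argument, we find that it uses only arcs that pass over $[k,k+w]$. Their vectors have zero $d(k)$-th component, so $v_{d(k)}=0$. By linearity, user $k$ can decode. \hfill$\square$

\subsection{A profile for arbitrary demands}
We will let $\rho(I)$ depend on the number of distinct files requested inside $I$, through the following function.

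\begin{Lem}\label{phi}
There is a concave nondecreasing function $\Phi$ of $x\ge0$, rational at integers, with $\Phi(0)=w$, $\Phi(x)\le w+x$, and $\Phi(x)=N\alpha$ for $x\ge N$, such that
\begin{equation}\label{key}
(g+1)\Phi(t)-g\,\Phi\Big(\frac{w+t}g\Big)\ge\alpha t
\end{equation}
for all $0\le t\le N$ and all integers $g\ge1$ with $(g-1)t\le w$.
\end{Lem}

\emph{Proof}: Suppose first that $s>0$. For $0\le x\le N$, put $x_0=x$, $x_{i+1}=qx_i-w$, and
\[
f_i(x)=(1+1/q)^i(w+x_i),\qquad f(x)=\max_{i\ge0}f_i(x).
\]
The function $f_i$ is affine with slope $(q+1)^i$, and $f_{i+1}(x)-f_i(x)=(1+1/q)^ix_{i+1}$. The sequence $x_i$ is decreasing, and $x_i\le N_i$. So the maximum is attained at some $i\le j$, and
\[
f(N)=P\ge f_1(N)=(q+1)N,\qquad f(x)=w+x\ \text{ for }x\le w/q .
\]
If $y=(w+x)/q\le N$, then $f_{i+1}(y)=(1+1/q)f_i(x)$, so
\begin{equation}\label{rec}
f(y)\ge(1+1/q)f(x).
\end{equation}
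Since $P\ge(q+1)s$ and $P\ge w$, the definition (\ref{alpha}) gives
\begin{equation}\label{abounds}
q\le\alpha\le q+1,\qquad (q-1)N\alpha\le qw .
\end{equation}
For $0\le x\le N$, define
\[
\Phi(x)=\frac{\alpha(w+x)-(\alpha-q)f(x)}q .
\]
This function is concave and at most $w+x$, with equality for $x\le w/q$. From $(\alpha-q)P=\alpha s$ and $w+N=qN+s$ we get $\Phi(N)=N\alpha$. Next, $sq^j=N_j-N_{j+1}=w-(q-1)N_j\le w$, so $P\ge s(q+1)^j$. This says that $\alpha\ge(\alpha-q)(q+1)^j$, so $\Phi$ is nondecreasing. We extend it by the constant $N\alpha$.

If $s=0$, take $\Phi(x)=w+\min\{x,N\}$. This is the same formula with $\alpha-q=0$, and (\ref{abounds}) still holds. It remains to check (\ref{key}) in three cases.

If $g>q$, then $t\le w/q$, so $\Phi(t)=w+t$. Using $\Phi(x)\le w+x$, the left side of (\ref{key}) is at least $gt\ge\alpha t$.

If $g=q$ and $t\le N-s$, then $y=(w+t)/q\le N$. By (\ref{rec}), which is not needed when $s=0$, the left side is at least $\alpha\big((q+1)y-w-y\big)=\alpha t$. For $N-s\le t\le N$, the difference of the two sides is $(q+1)\Phi(t)-qN\alpha-\alpha t$. This is concave, nonnegative at $N-s$, and zero at $N$.

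If $g<q$, the left side is at least $q\Phi(t)-(q-1)N\alpha$, because $\Phi\le N\alpha$. After subtracting $\alpha t$, this is concave, nonnegative at $0$ by (\ref{abounds}), and zero at $N$. \hfill$\square$

\begin{Lem}\label{profile}
Suppose that any $K-w$ consecutive users together request all $N$ files. Put $r_n=\alpha$ for all $n$. Put $\rho(I)=|I|$ for $|I|\le w$, and $\rho(I)=\Phi(|D(I)|)$ for $|I|\ge w$. Then $(r,\rho)$ is a $\bd$-profile.
\end{Lem}

\emph{Proof}: Condition (P1) follows from the hypothesis and Lemma \ref{phi}. Condition (P2) is an equality if $b-a+1\le w$, and it reads $\Phi(1)\le w+1$ if $b-a+1=w+1$. For longer intervals it holds because $\Phi(|d(J)|)$ is a submodular function of the set of users $J$.

For (P3), let $t=|T|$ and $e_i=b_i-w$. The users in $J_i=[a_i,e_i]$ request every file of $T$. The function
\[
\psi(J)=\Phi(|T\cup d(J)|)-\Phi(t)
\]
is nondecreasing and submodular, and $\psi(\emptyset)=0$. Write $\psi(k\mid J)=\psi(J\cup\{k\})-\psi(J)$. The left side of (\ref{stair}) equals $\Phi(t)-\Delta$, where
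\[
\Delta=\sum_{i=1}^{p-1}\ \sum_{k=e_i+1}^{e_{i+1}}\psi\big(k\mid[a_i,k-1]\big)-\psi(J_p).
\]
A term with $k\ge a_p$ is at most $\psi(k\mid[a_p,k-1])$, so these terms add up to at most $\psi(J_p)$.

The other terms have $e_1<k<a_p$. There are at most $w$ such users, since $a_p\le b_1+1$. Scan them from left to right and cut them into blocks $Q_1,\dots,Q_g$, closing a block as soon as its users have requested all of $T$. The last block may be incomplete. Suppose that $e_i<k\le e_{i+1}$ and that the block of $k$ starts at $y$. The users in $[y,k-1]$ do not request all of $T$, so this interval does not contain $J_i$. As $e_i\le k-1$, this forces $a_i<y$. The term of $k$ is thus at most $\psi(k\mid[y,k-1])$, and
\[
\Delta\le\psi(Q_1)+\dots+\psi(Q_g).
\]
If $g=0$, we are done, because $\Phi(t)\ge\alpha t$ by concavity. Otherwise, each of the first $g-1$ blocks has at least $t$ users with requests in $T$. Hence $(g-1)t\le w$, and the blocks contain at most $w-(g-1)t$ requests outside $T$. Since $\Phi$ is concave and nondecreasing,
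\[
\Delta\le g\Big(\Phi\Big(t+\frac{w-(g-1)t}g\Big)-\Phi(t)\Big)=g\,\Phi\Big(\frac{w+t}g\Big)-g\,\Phi(t).
\]
Now (\ref{key}) gives $\Phi(t)-\Delta\ge\alpha t$. \hfill$\square$

\begin{Lem}\label{fold}
There are a finite field $\F$ and an integer $m$ such that every full demand $\bd$ has a $\bd$-code over $\F$ with cache length $m$ and all message lengths equal to $\alpha_Km$.
\end{Lem}

\emph{Proof}: If $\alpha_K=1$, take $G_cv=v_{d(c)}$. Otherwise, repeat $\bd$ twice on a cycle of length $2K$. Since $2K-w\ge K$, Lemmas \ref{profile} and \ref{code} give a code for that cycle with some cache length $m'$ and message lengths $\alpha m'$. There are finitely many demands, so one $m'$ and one field serve them all.

Fix $i\in[K]$. For each $c\in[i,i+K+w-1]$, put the content of cache $c$ of the long cycle into cache $\langle c\rangle_K$ of the original cycle. This serves the users $i,\dots,i+K-1$, that is, all users. It uses $2m'$ symbols in $w$ consecutive caches and $m'$ symbols in the others. Doing this once for each $i$, with separate messages, gives cache length $(K+w)m'$ and message lengths $K\alpha m'$. \hfill$\square$

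\subsection{The scheme for $M_2$}
Take the codes of Lemma \ref{fold}. By taking direct sums we may assume that $m=(N-1)a$ for an integer $a$. Let $A=\alpha_Km$. For each full demand $\bd$, split the rows of its matrix $G_c$ into $N-1$ matrices $G^{\bd}_{c,1},\dots,G^{\bd}_{c,N-1}\in\F^{a\times NA}$.

Let $\E$ be an extension of $\F$ of degree $B$. We will choose matrices $C_1,\dots,C_K\in\E^{a\times NA}$ and elements $\xi_1,\dots,\xi_{N-1}\in\E$, none of which depends on the demand. Put $\xi_0=1$ and
\[
E_c^\bd=C_c-\sum_{i=1}^{N-1}\xi_iG^\bd_{c,i}.
\]
For a fixed $\bd$, these $K$ matrices have $\Gamma=KaNA$ entries in total. Fix an integer $\tau\ge1$. Let $V_\bd\subseteq\E$ be the $\F$-span of the monomials in these entries with all exponents less than $\tau$. Define $V_\bd^+$ in the same way with all exponents at most $\tau$. We need the following property for every full $\bd$.
\begin{itemize}
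\item[($*$)] The $N(\tau+1)^\Gamma$ products of one of $\xi_0,\dots,\xi_{N-1}$ with one of the monomials defining $V_\bd^+$ are linearly independent over $\F$.
\end{itemize}
Regard $\xi_1,\dots,\xi_{N-1}$ and the entries of the $C_c$ as indeterminates. The substitution $(C,\xi)\mapsto(E^\bd,\xi)$ is $\F$-linear and invertible. The products in ($*$) are therefore linearly independent polynomials, of degree at most $\tau\Gamma+1$. Now choose the indeterminates independently and uniformly in $\E$. Apply the Schwartz--Zippel lemma to each nontrivial $\F$-linear combination and each demand. The probability that ($*$) fails for some $\bd$ is at most
\[
N^K\,|\F|^{N(\tau+1)^\Gamma}\,(\tau\Gamma+1)\,|\F|^{-B}.
\]
This is less than one for some $B=N(\tau+1)^\Gamma+O(\log(\tau+1))$. Fix such a $B$ and a choice that satisfies ($*$).

\begin{itemize}
\item \textbf{Placement Phase}: Each file is a vector in $\E^A$. Stack the files into $W\in\E^{NA}$, and let cache $c$ store $C_cW$. The cache size is $a/A=M_2$.

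\item \textbf{Delivery Phase}: The server sends the coset modulo $V_\bd$ of each of the $NA$ entries of $W$. Since $\dim_\F V_\bd=\tau^\Gamma$, the rate is $N(1-\tau^\Gamma/B)$, which tends to $N-1$ as $\tau\to\infty$.

Subtracting fixed coset representatives from $W$ leaves an unknown vector $v$ with entries in $V_\bd$. A user that reads cache $c$ can compute
\[
C_cv=E_c^\bd v+\sum_{i=1}^{N-1}\xi_i\,G^\bd_{c,i}v .
\]
The entries of $E_c^\bd v$ lie in $V_\bd^+$. The entries of $G^\bd_{c,i}v$ lie in $V_\bd\subseteq V_\bd^+$, because $G^\bd_{c,i}$ has entries in $\F$. By ($*$), the sum $\sum_{i=0}^{N-1}\xi_iV_\bd^+$ is direct. The user therefore obtains each $G^\bd_{c,i}v$, that is, $G_cv$. The decoder of the $\bd$-code is a matrix over $\F$, so it also applies to vectors over $\E$. User $k$ thus recovers $v_{d(k)}$, and hence $W_{d(k)}$.
\end{itemize}

\subsection{The scheme for $M_1$}
We use the following result \cite[Theorem 1]{FLLK}. Let $L\le b\le K-1$, and let $\F$ be a prime field with more than $K$ elements. Then $K$ blocks $F_1,\dots,F_K\in\F^L$ can be encoded linearly into $K$ caches of $b$ symbols each, so that the window of user $k$ determines $F_k,\dots,F_{k+b-1}$, with indices modulo $K$.

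Take $b=K-N+1$, and suppose that $b\ge L$. As in \cite{CLK}, split each file into $K$ subfiles $W_{n,i}\in\F^L$ and encode the sums $F_i=\sum_nW_{n,i}$. The cache size is $b/(KL)$. At most $N-1$ users lack $F_i$, so some file is requested by none of them. The server sends the $i$-th subfiles of the other $N-1$ files. Every user then either receives its $i$-th subfile or computes it from $F_i$. If $b<L$, apply the same scheme with windows of length $b$. This gives cache size $1/K$, as in \cite{NRcoded}.

\subsection{The scheme for $M_3$}
Choose $\kappa=\lceil K/L\rceil$ \emph{primary} caches with cyclic spacings at most $L$. Choose $\lceil K/(L+\ell)\rceil$ \emph{secondary} caches with cyclic spacings at most $L+\ell$. A cache may have both roles. Every user reads a primary cache. Call a user \emph{exposed} if it reads no secondary cache. Exposed users form runs of length at most $\ell$, separated by at least $L$ other users. So at most $\ell$ exposed users read the $i$-th primary cache. Given $\bd$, choose a set $T_i$ of exactly $\ell$ files that contains their requests.

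Let each file be a function $\mathbb Z_N^{\kappa+1}\to\F$ of $(y_0,\dots,y_\kappa)$, so that it has $B=N^{\kappa+1}$ symbols. Let $\pi_i$ restrict each of the $N$ files to $\{y_i=0\}$.

\begin{itemize}
\item \textbf{Placement Phase}: The $i$-th primary cache stores $\mu B$ linear combinations of $\pi_i(W)$. Each secondary cache stores $(1-\mu)B$ linear combinations of $W$. The coefficients are chosen below.

\item \textbf{Delivery Phase}: Let $\delta_n\in\mathbb Z_N^{\kappa+1}$ have entry $1$ in coordinate $0$ and in each coordinate $i$ with $n\in T_i$, and entry $0$ elsewhere. Let $V_n$ be the space of functions invariant under translation by $\delta_n$. It has dimension $B/N$. The server sends each $W_n$ modulo $V_n$, at total rate $N-1$. The remaining unknown lies in $V=\bigoplus_nV_n$, which has dimension $B$.
\end{itemize}

If $n\in T_i$, each orbit of $\delta_n$ meets $\{y_i=0\}$ exactly once, so $\pi_i$ is injective on $V_n$. Otherwise, $\{y_i=0\}$ is a union of $B/N^2$ orbits. Thus $\pi_i(V)$ has dimension $\ell B/N+(N-\ell)B/N^2=\mu B$, and $V\cap\ker\pi_i$ has dimension $(1-\mu)B$.

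Choose the coefficients so that, for all $i$ and $\bd$, the $i$-th primary map is injective on $\pi_i(V)$ and every secondary map is injective on $V\cap\ker\pi_i$. This asks finitely many nonzero polynomials not to vanish, so it is possible over a large field. An exposed user now decodes its file from a primary cache. Any other user decodes all files from one primary and one secondary cache. Applying the $K$ rotations of this scheme to $K$ equal parts of the files gives every cache the size $M_3$. This completes the proof of Theorem \ref{main}.

\section{Proof of Theorem \ref{exact}}
\subsection{Part (a)}
Let $(M,R)$ be achievable. Fix a full demand $\bd$ and write $X=X_\bd$. Take schemes with $\varepsilon\to0$, and pass to a subsequence on which all joint entropies of the files, the caches and $X$, measured in files, converge. Let $H$ denote the limit. It obeys the Shannon inequalities, and Fano's inequality gives $H(W_{d(k)}\mid X,Z_{[k,k+w]})=0$. Put
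\[
\rho(I)=H(Z_I\mid X),\qquad r_n=H(W_n\mid X,W_1,\dots,W_{n-1}).
\]
Then $h=H(W_{[N]}\mid X)\ge N-R$ and $r(T)\le H(W_T\mid X)$. Since $\bd$ is full, $\rho(I)=h$ for $|I|\ge K$. Also $\rho(\{c\})\le M$, and (P2) is submodularity.

For (P3), let $\eta(I)=H(Z_I\mid X,W_T)$. Every interval in (\ref{stair}) satisfies $\rho(I)=H(W_T\mid X)+\eta(I)$. Since $a_{i+1}\le b_1+1$, submodularity gives
\[
\eta[a_i,b_1]+\eta(I_{i+1})\ge\eta[a_i,b_{i+1}]+\eta[a_{i+1},b_1].
\]
Summing over $i<p$ yields $\sum_{i\le p}\eta(I_i)\ge\sum_{i<p}\eta[a_i,b_{i+1}]$. The left side of (\ref{stair}) is therefore at least $H(W_T\mid X)\ge r(T)$. If $M>0$, then $(r/M,\rho/M)$ is a $\bd$-profile. If $M=0$, then $h=0$. In both cases $N-R\le\sigma_\bd M$, which proves the lower bound.

For equality, note that Lemma \ref{code} gives $h=\rho[1,K]\le K$ for every profile. So $\sigma_\bd\le K$, the rate $N-\sigma/K$ is at least $N-1$, and each linear program has a rational optimum. Apply Lemma \ref{code} to these optima, with the same $m$ and $\F$ for all full demands.

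\begin{itemize}
\item \textbf{Placement Phase}: Split each file into $K$ subfiles $W_{n,c}\in\F^m$ and store $Z_c=\sum_nW_{n,c}$, as in \cite{CFL}. Then $M=1/K$.

\item \textbf{Delivery Phase}: Let $G=(G_1,\dots,G_K)$ be the $\bd$-code. As a map into $\F^{Km}$ it is injective, because every message is decoded by some user. Let $V_n$ be the image of the $n$-th message space. The server sends each $W_n$ modulo $V_n$, at total rate $N-\sigma_\bd/K\le N-\sigma/K$. After coset representatives are subtracted, file $n$ equals $Gv_n$ for a unique message $v_n$, and cache $c$ holds $G_c(v_1,\dots,v_N)$. User $k$ decodes $v_{d(k)}$, and hence its file.
\end{itemize}
Memory sharing with $(0,N)$ completes part (a).

\subsection{Part (b)}
Apply the entropy argument above to a $\bd$-code with independent uniform messages and no broadcast. It produces a profile with $r_n=m_n/m$. Hence
\begin{equation}\label{codebound}
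\sigma_\bd\ge(m_1+\dots+m_N)/m ,
\end{equation}
and Lemma \ref{fold} gives $\sigma\ge N\alpha_K$.

For the upper bounds we use two facts about a profile. First, $\rho(I)\le|I|$. Second, $\rho(I)\ge h$ if $D(I)=[N]$, by (P1) or by (P3) with $p=1$. If users $1,\dots,N$ request distinct files, the interval $[1,N+w]$ gives $h\le N+L-1$. Together with $h\le K$, this is the cut-set bound. The bound $N\bar\alpha$ comes from two special demands.

\emph{A periodic demand.} Let $d(k)=\langle k\rangle_N$ for $k\in[K]$. Assume that $K\ge(q+2)N$, or that $N$ divides $K$ and $K>qN$. Put $t=N-s$, so that $t+w=qN$. For $a\in[N]$, consider the intervals
\[
[a+iN,\ a+iN+qN-1],\qquad i=0,\dots,q .
\]
Each contains the windows of $t$ users, who request $T_a=\{\langle a\rangle_N,\dots,\langle a+t-1\rangle_N\}$. The last interval starts immediately after the first one ends, so (P3) applies. The union $I$ of two successive intervals has $D(I)=[N]$. Therefore $(q+1)qN-qh\ge r(T_a)$. The average of $r(T_a)$ over $a$ is $th/N$, and so
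\begin{equation}\label{periodic}
\sigma\le N\,\frac{q(q+1)N}{(q+1)N-s}.
\end{equation}

\emph{A recursive demand.} It remains to treat $q=1$ and $s=w>0$, where $N_i=N-iw$. Define words
\[
S_j=(1,\dots,N_j),\qquad S_{i-1}=(S_i,\ N_i+1,\dots,N_{i-1},\ S_i),\quad i=j,\dots,1 .
\]
For $w=1$ this is the classical ruler sequence. We have $|S_{i-1}|+w=2(|S_i|+w)$, so $|S_0|=P-w$. Since $K\ge NP$, there is a demand that contains, one after another, the $N$ words obtained from $S_0$ by cyclically shifting the file labels.

Consider the unshifted word. To a copy of $S_i$ that starts at user $k$, attach the cache interval $[k,k+|S_i|+w-1]$. The interval $I$ of a copy of $S_{i-1}$ splits into the adjacent intervals $I',I''$ of its two copies of $S_i$. By (P3),
\[
\rho(I')+\rho(I'')\ge\rho(I)+r([N_i]).
\]
Add these inequalities over the whole recursion. The $2^j$ smallest intervals have total size $P$, and the largest has $\rho\ge h$. Hence
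\[
P\ge h+\sum_{i=1}^j2^{i-1}r([N_i]).
\]
On the right, the coefficient of $r_n$ is the number of occurrences of $n$ in $S_0$. Averaging the corresponding inequalities for the $N$ shifts gives $P\ge(P-w)h/N$. Thus $\sigma\le N\alpha=N\bar\alpha$.

\subsection{Part (c)}
If $s=0$ or $q=1$, then $\bar\alpha=\alpha$ by definition. Otherwise, put $P'=(q+1)N=(1+1/q)(w+N_1)$, so that $\bar\alpha=qP'/(P'-s)$. If $(q+1)s\ge N$, then $N_2\le0$. Hence $j=1$, $P=P'$ and $\bar\alpha=\alpha$. In all these cases the limit of $\sigma$ follows from part (b).

In the remaining case, $q\ge2$ and $j\ge2$. From $N_j\le N_1$ we get $P'/P\ge(1-\frac1{q+1})^{j-1}\ge1-\frac{j-1}3$. From $N_j>0$ we get $N>s(2^j-1)$. Therefore
\[
\frac{\bar\alpha}\alpha-1=\frac{1-P'/P}{P'/s-1}\le\frac{j-1}{3(3\cdot2^j-4)}\le\frac1{24}.
\]
This completes the proof of Theorem \ref{exact}.

\section{Examples}
\begin{ex}
Table \ref{T1} compares cache sizes at rate $N-1$ for $K=1101$. In each row $L$ divides $K-1$, so the scheme of \cite{CLK} applies. In each row we also have $K\ge K_0$ and $\bar\alpha=\alpha$.
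\end{ex}

\begin{table}[h]
\centering
\begin{tabular}{|c|c||c|c|c||c|c|}
\hline
 & & \multicolumn{3}{c||}{Achievable} & \multicolumn{2}{c|}{Lower bounds}\\
$(N,L)$ & $\alpha$ & \cite{CLK} & $M_1$ & Theorem \ref{main} & Theorem \ref{exact} & Cut-set\\
\hline
$(2,2)$ & $4/3$ & $0.4995$ & $0.4995$ & $M_3=0.4587$ & $0.3750$ & $0.3333$\\
$(10,11)$ & $2$ & $0.0908$ & $0.0902$ & $M_2=0.0561$ & $0.0500$ & $0.0500$\\
$(20,11)$ & $4/3$ & $0.0908$ & $0.0893$ & $M_2=0.0398$ & $0.0375$ & $0.0333$\\
\hline
\end{tabular}
\caption{Bounds on $M^*$ for $K=1101$, rounded to four decimals}
\label{T1}
\end{table}

\begin{ex}
Let $K=N+L$, and let $N$ divide $L$. Then $q=L/N$, $s=N-1$ and $K=(q+1)N$. The bound (\ref{periodic}) gives $\sigma\le KL/(L+1)=1/M_1$. Hence
\[
M^*=\frac{L+1}{KL}.
\]
These systems lie outside the range of \cite{NRcoded}, and the cut-set bound is not tight for them.
\end{ex}

\begin{ex}
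Let $L=2$ and $K\ge N2^N$. Here $j=N-1$ and $P=2^N$. We show that
\[
R^*(M)=N-\frac{N2^N}{2^N-1}M,\qquad 0\le M\le\frac1K .
\]
By Theorem \ref{exact}, it suffices to prove $\sigma_\bd\ge N\alpha$ for each full demand. If every file is requested at least twice, this is Lemma \ref{profile}. Otherwise, call a user \emph{sole} if nobody shares its request. The sole users cut the other users into runs. By (\ref{codebound}), it is enough to find a $\bd$-code with $m=1$ and total message length $N+1\ge N\alpha$. Start from the code in which cache $c$ stores one symbol $v_{d(c)}$.

If some file is requested in two different runs, give it message length zero. This frees a cache in each of these runs. The users of the run that precede the freed cache move their symbols forward by one cache. The sole user just before the run then has both of its caches to itself, and gains a symbol. The total length is $N-1+2$.

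If no file is requested in two runs, take a run $u+1,\dots,u+p$ that follows a sole user $u$. Over a field with at least three elements, choose nonzero $\lambda_1,\dots,\lambda_p$ that sum to zero over the users of each file. For $1\le i<p$, let cache $u+i+1$ store $\sum_{l\le i}\lambda_lv_{d(u+l)}$. The first and last users of the run read their symbols directly, and the others take differences. Cache $u+1$ is now free, so user $u$ gains a symbol.
\end{ex}

\section{Conclusions}
For $2\le N\le K$ and $L<K$, we related multi-access caching with small caches to the problem of filling the caches for a known demand, and we solved that problem by a linear program. This gives the exact trade-off for $M\le1/K$. Together with interference alignment, it gives a cache size for rate $N-1$ that is within a factor $\frac{25}{24}(1+\frac1{N-1})(1+\frac{L-1}K)$ of optimal when $K\ge K_0$. Finding $M^*$ exactly for general parameters remains open, as does closing the gap between $\alpha$ and $\bar\alpha$.

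\begin{thebibliography}{99}
\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, pp. 2856--2867, 2014.
\bibitem{HKD} J. Hachem, N. Karamchandani, and S. N. Diggavi, ``Coded caching for multi-level popularity and access,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 5, pp. 3108--3141, 2017.
\bibitem{RK} K. S. Reddy and N. Karamchandani, ``Rate-memory trade-off for multi-access coded caching with uncoded placement,'' \emph{IEEE Trans. Commun.}, vol. 68, no. 6, pp. 3261--3274, 2020.
\bibitem{CWLZC} M. Cheng, K. Wan, D. Liang, M. Zhang, and G. Caire, ``A novel transformation approach of shared-link coded caching schemes for multiaccess networks,'' \emph{IEEE Trans. Commun.}, vol. 69, no. 11, pp. 7376--7389, 2021.
\bibitem{WWCC} K. Wan, H. Wei, M. Cheng, and G. Caire, ``The exact optimal delivery scheme for the cyclically $L$-separated placement in multi-access coded caching,'' arXiv:2611.21006, 2026.
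\bibitem{CFL} Z. Chen, P. Fan, and K. B. Letaief, ``Fundamental limits of caching: Improved bounds for users with small buffers,'' \emph{IET Commun.}, vol. 10, 2016.
\bibitem{TC} C. Tian and J. Chen, ``Caching and delivery via interference elimination,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{NRcoded} K. K. K. Namboodiri and B. S. Rajan, ``Multi-access coded caching with coded placement,'' in \emph{Proc. IEEE WCNC}, 2022, pp. 2274--2279.
\bibitem{NRlower} K. K. K. Namboodiri and B. S. Rajan, ``Improved lower bounds for multi-access coded caching,'' \emph{IEEE Trans. Commun.}, vol. 70, no. 7, pp. 4454--4468, 2022.
\bibitem{CLK} Z. Chen, N. Liu, and W. Kang, ``A cyclic placement strategy for multi-access coded caching,'' arXiv:2312.04922, 2023.
\bibitem{FLLK} H. Fang, Q. Lu, N. Liu, and W. Kang, ``Secure multi-access coded caching: A lifting approach,'' arXiv:2610.05136, 2026.
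\bibitem{KLS} A. Knutson, T. Lam, and D. E. Speyer, ``Positroid varieties: Juggling and geometry,'' \emph{Compositio Math.}, vol. 149, 2013.
\bibitem{LS} Z. Li and H. Sun, ``On extremal rates of storage over graphs,'' arXiv:2210.06363, 2022.
\bibitem{CJ} V. R. Cadambe and S. A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{GJW} T. Gou, S. A. Jafar, and C. Wang, ``On the degrees of freedom of finite state compound wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\end{thebibliography}
\end{document}
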